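\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{Sharp exclusion sets for the eigenvalues of tensors with prescribed moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\A$ be a complex tensor of order $m\ge2$ and dimension $n\ge2$. We remove one exclusion set for each permutation of the indices from the minimal Ger\v{s}gorin set of $\A$. What remains is exactly the union of the spectra of an explicit class of tensors containing $\A$, and it lies in both sets of Li, Li, Liu and Li (arXiv:1706.00944). We then refine it by a decreasing sequence of sets, each decided pointwise by a linear system of inequalities. The sequence converges to the union of the spectra of all tensors $\B$ that have the diagonal of $\A$ and for which the coefficients of $\B x^{m-1}$ and $\A x^{m-1}$ have the same moduli. This limit lies in every inclusion set that is valid for all complex tensors and uses only the diagonal and the moduli of the entries. For each fixed $m\ge3$, membership in the limit is NP-hard to decide. Two extensions of the Camion--Hoffman nonsingularity theorem to tensors follow.
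\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $m,n\ge2$ and $N=\{1,\ldots,n\}$. We write $\C^{[m,n]}$ for the set of tensors $\A=(a_{i_1\cdots i_m})$ with complex entries and indices in $N$. A tensor is symmetric if no entry changes when its indices are reordered. Following Qi \cite{Qi} and Lim \cite{Lim}, $\lambda\in\C$ is an eigenvalue of $\A$ if some $x\in\C^n\setminus\{0\}$ satisfies
\[
(\A x^{m-1})_i:=\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i\in N.
\]
The set of eigenvalues is $\sigma(\A)$. For a class $\mathbb{X}$ of tensors, $\sigma(\mathbb{X})$ is the union of the spectra of its members.

The localization of $\sigma(\A)$ began with Qi's Ger\v{s}gorin set \cite{Qi}. Brauer-type \cite{LLK}, Brualdi-type \cite{Bu} and S-type \cite{LJL} sets came later, as did sets derived from an associated matrix \cite{XL}. Li and Li \cite{LL} introduced the minimal Ger\v{s}gorin set $\Gamma^R(\A)$. They showed that the spectra of the tensors with the same diagonal and the same moduli as $\A$ cover its boundary, and they did not determine which interior points are covered. Li, Li, Liu and Li \cite{LLLL} carried Melman's exclusion disks \cite{Me} over to tensors and obtained two sets $\Omega(\A)$ and $\Theta(\A)$. Further exclusion sets are given in \cite{SL,ZZW} for tensors and in \cite{CMP} for matrices.

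These works raise the question of how much can be excluded on the basis of moduli. For matrices it was answered by Camion and Hoffman \cite{CH} and by Levinger and Varga \cite{LV}, using permutations and diagonal scalings. We answer it for tensors in two steps. In Section 2 we extend the permutation method and obtain a set $\Upsilon(\A)\subseteq\Omega(\A)\cap\Theta(\A)\cap\Gamma^R(\A)$. We prove that it is sharp for an explicit class of tensors and count the eigenvalues in its components. We also show that the method removes nothing from $\Gamma^R(\A)$ when $\A$ is symmetric and $m\ge3$. In Section 3 we pass to exclusion disks indexed by monomials of degree $D$. As $D\to\infty$ the resulting sets converge, for every tensor, to the exact set determined by the diagonal and the moduli of the coefficients of $\A x^{m-1}$. They can be much smaller than $\Gamma^R(\A)$ even for symmetric tensors. We make no comparison with sets that use other information, such as the arguments of these coefficients, or with sets that locate only real eigenvalues.

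\section{Exclusion sets in the minimal Ger\v{s}gorin set for tensors}

Put $d=m-1$, and let $M_k$ be the set of vectors of $n$ nonnegative integers with sum $k$. We write $x^\beta=\prod_jx_j^{\beta_j}$ and $\beta!=\prod_j\beta_j!$, and $e_j$ is the $j$th unit vector. Inequalities between vectors are componentwise. For $\beta\in M_d$, let $I(\beta)$ be the set of tuples $(i_2,\ldots,i_m)$ in which each $j$ occurs $\beta_j$ times, and put
\[
a_{i,\beta}=\sum_{(i_2,\ldots,i_m)\in I(\beta)}a_{ii_2\cdots i_m},\qquad
w_{i,\beta}(\A)=\sum_{(i_2,\ldots,i_m)\in I(\beta)}|a_{ii_2\cdots i_m}|.
\]
Thus $(\A x^{m-1})_i=\sum_\beta a_{i,\beta}x^\beta$. We call this form the $i$th row of $\A$ and the numbers $a_{i,\beta}$ the \emph{coefficients} of $\A$. They determine $\sigma(\A)$, and they can be prescribed arbitrarily. We call $\beta$ \emph{pure} if $\beta=de_j$ for some $j$, and \emph{mixed} otherwise. The set $I(\beta)$ has one element in the first case and at least two in the second. Sums over $\kappa$ always range over $M_d$.

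We first recall the sets to be improved. Let $r_i=\sum_{\kappa\ne de_i}w_{i,\kappa}(\A)$ and $r_i^j=r_i-|a_{ij\cdots j}|$. For $j\ne i$ define
\begin{align*}
\Gamma_i&=\{z:|z-a_{i\cdots i}|\le r_i\},\\
\Delta_{ij}&=\{z:|z-a_{j\cdots j}|<2|a_{ji\cdots i}|-r_j\},\\
\mathcal K_{ij}&=\{z:(|z-a_{i\cdots i}|-r_i^j)|z-a_{j\cdots j}|\le|a_{ij\cdots j}|r_j\},\\
\Lambda_{ij}&=\{z:(|z-a_{i\cdots i}|+r_i^j)|z-a_{j\cdots j}|<|a_{ij\cdots j}|(2|a_{ji\cdots i}|-r_j)\}.
\end{align*}

\begin{thm}[\cite{LLLL,LL}]\label{known}
For $\A\in\C^{[m,n]}$, each of the following sets contains $\sigma(\A)$:
\[
\Omega(\A)=\bigcup_i\Big(\Gamma_i\setminus\bigcup_{j\ne i}\Delta_{ij}\Big),\qquad
\Theta(\A)=\bigcup_{i\ne j}\Big(\mathcal K_{ij}\setminus\bigcup_{p\ne i}\Lambda_{ip}\Big),
\]
\[
\Gamma^R(\A)=\bigcap_{v>0}\bigcup_i\Big\{z:|z-a_{i\cdots i}|v_i^d\le\sum_{\kappa\ne de_i}w_{i,\kappa}(\A)v^\kappa\Big\}.
\]
\end{thm}

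The next definition lets us compare with many sets at once.

\begin{definition}
A \emph{localization} $X$ assigns to every $\A\in\C^{[m,n]}$ a set $X(\A)\supseteq\sigma(\A)$. It is of \emph{modulus type} if $X(\A)$ depends only on the diagonal entries and the moduli of the other entries. It is of \emph{sum type} if $X(\A)$ depends only on the diagonal entries and the numbers $w_{i,\beta}(\A)$.
\end{definition}

Sum type implies modulus type. A localization is of sum type whenever the off-diagonal entries enter only through sums of moduli over families of tuples $(i_2,\ldots,i_m)$ that are closed under reordering. This is so for $\Omega$, $\Theta$ and $\Gamma^R$ and, to our knowledge, for all the tensor sets cited in the introduction.

Two classes of tensors will be used:
\begin{align*}
\E(\A)&=\{\B:\ b_{i\cdots i}=a_{i\cdots i},\ |b_{i,\beta}|=|a_{i,\beta}|\text{ for all }i,\beta\},\\
\F(\A)&=\{\B:\ b_{i\cdots i}=a_{i\cdots i},\ |b_{i,\beta}|\le|a_{i,\beta}|\text{ for all }i,\beta,\\
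&\hspace{4.5cm}\text{with equality for pure }\beta\}.
\end{align*}
Clearly $\A\in\E(\A)\subseteq\F(\A)$. The coefficients of $zx_i^d-(\A x^{m-1})_i$ have moduli
\[
c_{i,\beta}(z)=\begin{cases}|z-a_{i\cdots i}|,&\beta=de_i,\\ |a_{i,\beta}|,&\beta\ne de_i.\end{cases}
\]

We need three lemmas. The first is the classical polygon inequality, which also underlies the notion of lopsidedness in \cite{Pu}.

\begin{lem}\label{polygon}
Let $t_1,\ldots,t_p\ge0$ have sum $T$. The minimum of $|\sum_l\omega_lt_l|$ over complex $\omega_l$ of modulus one is $\max\{0,\,2\max_lt_l-T\}$.
\end{lem}

\begin{proof}
The lower bound is the triangle inequality. If some $t_l>T/2$, it is attained by pointing $t_l$ against all the other terms. Let all $t_l\le T/2$. For $p\le3$ the numbers are the sides of a possibly degenerate triangle. For $p\ge4$ the two smallest have sum at most $T/2$, so we merge them and use induction.
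\end{proof}

\begin{lem}\label{primal}
For $z\in\C$ and a nonzero vector $x\ge0$, consider the inequalities
\begin{equation}\label{bal}
c_{i,\beta}(z)x^\beta\le\sum_{\kappa\ne\beta}c_{i,\kappa}(z)x^\kappa .
\end{equation}
\begin{enumerate}
\item[(i)] $z\in\sigma(\E(\A))$ if and only if some such $x$ satisfies \eqref{bal} for all $i$ and all $\beta$.
\item[(ii)] $z\in\sigma(\F(\A))$ if and only if some such $x$ satisfies \eqref{bal} for all $i$ and all pure $\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
For necessity, let $x$ consist of the moduli of the components of an eigenvector of $\B$ for $z$. Isolate the term $\beta$ in the $i$th equation and apply the triangle inequality. In case (ii) the mixed coefficients occur only on the right, where they may be increased to $|a_{i,\kappa}|$.

For sufficiency in (i), fix $i$. Lemma~\ref{polygon} gives numbers $\omega_\beta$ of modulus one with $\sum_\beta\omega_\beta c_{i,\beta}(z)x^\beta=0$. After a common rotation we have $\omega_{de_i}c_{i,de_i}(z)=z-a_{i\cdots i}$. Put $b_{i\cdots i}=a_{i\cdots i}$ and $b_{i,\beta}=-\omega_\beta c_{i,\beta}(z)$ for $\beta\ne de_i$. Doing this in each row gives $\B\in\E(\A)$ with $(\B x^{m-1})_i=zx_i^d$ for all $i$.

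For (ii), first split each mixed term $c_{i,\beta}(z)x^\beta$ into $|I(\beta)|\ge2$ equal parts. A part cannot exceed the sum of the remaining terms, because one of them equals it. A pure term cannot do so by \eqref{bal}. The same construction therefore applies. It gives $\B$ with eigenvalue $z$, with the diagonal of $\A$, and with
\begin{equation}\label{split}
|b_{ii_2\cdots i_m}|=|a_{i,\beta}|/|I(\beta)|\qquad\text{for }(i_2,\ldots,i_m)\in I(\beta).
\end{equation}
Hence $\B\in\F(\A)$.
\end{proof}

The third lemma is a form of the nonlinear Collatz--Wielandt principle \cite{Nu}. Akian, Gaubert and Guterman \cite{AGG} used that principle in a similar way for tropical linear systems. We include a proof.

\begin{lem}\label{alt}
Let $J$ be a finite nonempty set and let $k\ge1$. For each $j\in J$, let $G_j$ be a finite family of functions $g(x)=cx_j^k-q(x)$ on $\mathbb R^J$, where $c\ge0$ and $q$ is a form of degree $k$ with nonnegative coefficients. Exactly one of the following holds.
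\begin{enumerate}
\item[(a)] Some nonzero $x\ge0$ satisfies $g(x)\le0$ for all $j\in J$ and all $g\in G_j$.
\item[(b)] There is $u>0$ such that every $G_j$ contains a function $g$ with $g(u)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
If both hold, scale $x$ so that $x\le u$ and $x_t=u_t$ for some $t$. Then $g(x)\ge g(u)$ for all $g\in G_t$, a contradiction.

Suppose that (b) fails. Functions with $c=0$ affect neither statement, so we discard them. If some $G_t$ is now empty, then $x=e_t$ satisfies (a). Otherwise put $H_j(x)=\min_{g\in G_j}(q(x)/c)^{1/k}$ for $x\ge0$. Let $\varepsilon>0$, and apply Brouwer's theorem on the standard simplex to the map $x\mapsto H(x)+\varepsilon(1,\ldots,1)$ followed by normalization. We get a point $x^{(\varepsilon)}>0$ of the simplex and $\mu>0$ with
\[
H_j(x^{(\varepsilon)})+\varepsilon=\mu x_j^{(\varepsilon)},\qquad j\in J.
\]
If $\mu\le1$, then $u=x^{(\varepsilon)}$ satisfies (b). So $\mu>1$, and any limit point $x$ of $x^{(\varepsilon)}$ as $\varepsilon\to0$ satisfies $H(x)\ge x$. This is (a).
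\end{proof}

For a permutation $\pi$ of $N$, let $\Xi_\pi(\A)$ be the open set of all $z\in\C$ for which some $v>0$ satisfies
\begin{equation}\label{dom}
c_{i,de_{\pi(i)}}(z)\,v_{\pi(i)}^d>\sum_{\kappa\ne de_{\pi(i)}}c_{i,\kappa}(z)\,v^\kappa\qquad\text{for all }i\in N.
\end{equation}

\begin{thm}\label{main1}
Let $\A\in\C^{[m,n]}$. Then
\[
\sigma(\A)\subseteq\Upsilon(\A):=\Gamma^R(\A)\setminus\bigcup_\pi\Xi_\pi(\A),\qquad\text{and}\qquad\Upsilon(\A)=\sigma(\F(\A)).
\]
Furthermore, $\Upsilon(\A)\subseteq X(\A)$ for every localization $X$ of sum type. In particular,
\[
\Upsilon(\A)\subseteq\Omega(\A)\cap\Theta(\A)\cap\Gamma^R(\A).
\]
\end{thm}

\begin{proof}
Since $|a_{i,\kappa}|\le w_{i,\kappa}(\A)$, every point outside $\Gamma^R(\A)$ lies in $\Xi_{\rm id}(\A)$. So $\Upsilon(\A)$ is the complement of $\bigcup_\pi\Xi_\pi(\A)$ in $\C$.

Fix $z$, and apply Lemma~\ref{alt} with $J=N$, $k=d$ and
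\[
G_j=\Big\{c_{i,de_j}(z)x_j^d-\sum_{\kappa\ne de_j}c_{i,\kappa}(z)x^\kappa:\ i\in N\Big\}.
\]
By Lemma~\ref{primal}(ii), statement (a) means that $z\in\sigma(\F(\A))$. Statement (b) means that, at some $u>0$, each $j$ has a row $i(j)$ in which the term containing $u_j^d$ exceeds the sum of the others. A row has at most one such term. Hence $j\mapsto i(j)$ is a permutation, and its inverse $\pi$ satisfies \eqref{dom} with $v=u$. Conversely, \eqref{dom} implies (b). Therefore $\Upsilon(\A)=\sigma(\F(\A))\supseteq\sigma(\A)$.

Let $X$ be of sum type and $\B\in\F(\A)$. We build $\B'$ with the same pure entries as $\B$. For each $i$ and each mixed $\beta$, write $b_{i,\beta}=\omega\rho$ with $|\omega|=1$ and $0\le\rho\le w:=w_{i,\beta}(\A)$. In row $i$, put $\omega(w+\rho)/2$ and $-\omega(w-\rho)/2$ in two positions of $I(\beta)$, and zero in the rest. Then $\B'$ has the coefficients of $\B$, and it has the diagonal and the numbers $w_{i,\beta}$ of $\A$. Hence $\sigma(\B)=\sigma(\B')\subseteq X(\B')=X(\A)$. The last assertion follows from Theorem~\ref{known}.
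\end{proof}

\begin{rmk}
Only one permutation has to be tested at a given point. Indeed, \eqref{dom} gives $c_{i,de_{\pi(i)}}(z)v_{\pi(i)}^d>c_{i,de_j}(z)v_j^d$ for $j\ne\pi(i)$. Multiplying over $i$ shows that $\pi$ is the unique permutation $\tau$ maximizing $\prod_ic_{i,de_{\tau(i)}}(z)$, as in the matrix case \cite{ESS}. So the sets $\Xi_\pi(\A)$ are pairwise disjoint, and the candidate $\pi$ is found by solving an assignment problem. After division by their left sides, the inequalities \eqref{dom} are convex in $\log v_1,\ldots,\log v_n$.

The sets $\Xi_\pi(\A)$ contain no eigenvalue. This is not true of $\Delta_{ij}$, despite a statement in Remark~1 of \cite{LLLL}: if $a_{21\cdots1}=1$ is the only nonzero entry, then the eigenvalue $0$ lies in $\Delta_{12}$. Theorem~\ref{known} is unaffected.
\end{rmk}

\begin{example}
Let $\A\in\C^{[3,2]}$ have the nonzero entries $a_{112}=4$, $a_{122}=16$ and $a_{211}=a_{212}=1$. Then $r_1=20$, $r_2=2$, and $\Delta_{12}=\Lambda_{12}=\emptyset$. At $v=(2,1)$, the terms in $v_1^2,v_1v_2,v_2^2$ are $4|z|,8,16$ in the first row and $4,2,|z|$ in the second. So \eqref{dom} holds for the identity if $|z|>6$, and for the transposition if $|z|<2$. For $2\le|z|\le6$ the same vector satisfies the condition of Lemma~\ref{primal}(ii). The sets $\Omega(\A)$, $\Theta(\A)$ and $\Gamma^R(\A)$ are the closed disks about $0$ of radii $20$, $8$ and $6$, whereas
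\[
\Upsilon(\A)=\{z:2\le|z|\le6\}.
\]
Both radii are attained, since $6$ and $2$ are eigenvalues of $\A$ with eigenvectors $(2,1)$ and $(2,-1)$.
\end{example}

The determinant $\det(\A)$ is the resultant of the rows of $\A$, normalized to be $1$ at the identity tensor $\mathcal I$. It is a homogeneous polynomial of degree $nd^{n-1}$ in the entries. The polynomial $\det(z\mathcal I-\A)$ is monic of degree $nd^{n-1}$, and its roots are the eigenvalues of $\A$ \cite{Qi,HHLQ}. Counting eigenvalues with these multiplicities, we can extend Qi's count for disjoint Ger\v{s}gorin disks \cite{Qi} to $\Upsilon(\A)$.

\begin{thm}\label{count}
Let $\A\in\C^{[m,n]}$, and let $P$ be the $n\times n$ matrix with entries $a_{ij\cdots j}$. Every connected component of $\Upsilon(\A)$ contains some number $k\ge1$ of eigenvalues of $P$ and exactly $k(m-1)^{n-1}$ eigenvalues of $\A$, counted with multiplicity. In particular, $\Upsilon(\A)$ has at most $n$ components.
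\end{thm}

\begin{proof}
Let $\A_0$ be obtained from $\A$ by setting the entries in mixed positions to zero. Any $\B\in\F(\A)$ can be joined to $\A_0$ within $\F(\A)$: shrink the mixed entries to zero, and then rotate the off-diagonal pure entries. Along this path the eigenvalues can be listed as continuous functions of the parameter. By Theorem~\ref{main1}, each of them stays in one component of $\Upsilon(\A)$. So a given component contains the same number of eigenvalues for all $\B\in\F(\A)$. This number is positive, because $\Upsilon(\A)=\sigma(\F(\A))$.

For a matrix $Q$, the resultant of the forms $\sum_jq_{ij}x_j^d$, $i\in N$, vanishes exactly when the irreducible polynomial $\det Q$ does. By its degree and normalization it equals $(\det Q)^{d^{n-1}}$. Thus $\det(z\mathcal I-\A_0)=\det(zI-P)^{d^{n-1}}$, which gives the count.
\end{proof}

For symmetric tensors of order at least three, the moduli of the entries allow no exclusion from $\Gamma^R(\A)$ at all.

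\begin{thm}\label{sym}
Let $\A\in\C^{[m,n]}$ be symmetric and $m\ge3$. Then $\Xi_\pi(\A)=\emptyset$ for $\pi\ne{\rm id}$, and $\Upsilon(\A)=\Gamma^R(\A)$. Furthermore, every point of $\Gamma^R(\A)$ is an eigenvalue of a tensor, not necessarily symmetric, with the same diagonal and the same moduli of entries as $\A$. Hence $\Gamma^R(\A)\subseteq X(\A)$ for every localization $X$ of modulus type.
\end{thm}

\begin{proof}
Suppose that \eqref{dom} holds with $\pi\ne{\rm id}$. Among the indices moved by $\pi$, choose $i$ to maximize $p_i=|a_{i\pi(i)\cdots\pi(i)}|v_iv_{\pi(i)}^d$. Then $j=\pi(i)$ is also moved. The monomial $x_ix_j^{d-1}$ is mixed because $d\ge2$, and by symmetry its coefficient in row $j$ is $d\,a_{ij\cdots j}$. Multiplying the $j$th inequality of \eqref{dom} by $v_j$ gives $p_j>d\,p_i\ge p_i$, a contradiction.

Symmetry also gives $|a_{i,\beta}|=w_{i,\beta}(\A)$, so $\Xi_{\rm id}(\A)$ is the complement of $\Gamma^R(\A)$. Hence $\Upsilon(\A)=\Gamma^R(\A)$. Finally, by \eqref{split} and symmetry, the tensor constructed in Lemma~\ref{primal}(ii) has the same moduli of entries as $\A$.
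\end{proof}

Taking $z=0$ in Theorem~\ref{main1} gives a criterion for nonzero determinants. It applies whenever $0\notin\Omega(\A)$ or $0\notin\Theta(\A)$, so it includes both criteria of \cite{LLLL}.

\begin{corollary}\label{cor1}
Let $\A\in\C^{[m,n]}$. Then $\det(\B)\ne0$ for all $\B\in\F(\A)$ if and only if there are a permutation $\pi$ and a vector $v>0$ with
\[
|a_{i\pi(i)\cdots\pi(i)}|\,v_{\pi(i)}^d>\sum_{\kappa\ne de_{\pi(i)}}|a_{i,\kappa}|\,v^\kappa\qquad\text{for all }i\in N.
\]
\end{corollary}

When $m=2$ there are no mixed monomials and $\F(\A)=\E(\A)$. Corollary~\ref{cor1} is then the Camion--Hoffman theorem \cite{CH}, and the equality in Theorem~\ref{main1} is the theorem of Levinger and Varga \cite{LV}.

\section{Exclusion sets of higher degree for tensors}

The sets of Section 2 use only the dominance of pure monomials. To use mixed monomials as well, we multiply each equation by all monomials of degree $D-d$ and treat the monomials of degree $D$ as separate unknowns. This is Macaulay's linearization. The closest earlier use of it that we know is the tropical Nullstellensatz of Grigoriev and Podolskii \cite{GP} and of Akian, B\'ereau and Gaubert \cite{ABG}, where the certificate is a tropically diagonally dominant submatrix. Purbhoo's Nullstellensatz for amoebas \cite{Pu} is also related, but it concerns a fixed ideal, whereas here the arguments of the coefficients vary.

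Let $D\ge d$, and let $u=(u_\alpha)_{\alpha\in M_D}$ be positive weights. For $\alpha\in M_D$, $i\in N$ and $\beta\in M_d$ with $\beta\le\alpha$, define
\[
\Delta^u_{\alpha,i,\beta}(\A)=\Big\{z:\ c_{i,\beta}(z)u_\alpha>\sum_{\kappa\ne\beta}c_{i,\kappa}(z)u_{\alpha-\beta+\kappa}\Big\}.
\]
For $\beta=de_i$ this is the exterior of a closed disk centered at $a_{i\cdots i}$. For other $\beta$ it is an open disk with the same center, possibly empty. When $u\equiv1$, $\beta=de_t$ and $|a_{i,\kappa}|=w_{i,\kappa}(\A)$ for all $\kappa$, it is the complement of $\Gamma_t$ if $i=t$, and it is $\Delta_{ti}$ if $i\ne t$. Put
\[
\Omega^u(\A)=\bigcup_{\alpha\in M_D}\Big(\C\setminus\bigcup_{i\in N}\bigcup_{\beta\le\alpha}\Delta^u_{\alpha,i,\beta}(\A)\Big),\qquad
\Upsilon_D(\A)=\bigcap_{u>0}\Omega^u(\A).
\]

\begin{thm}\label{main2}
Let $\A\in\C^{[m,n]}$ and $D\ge m-1$. A point $z$ lies in $\Upsilon_D(\A)$ if and only if the linear system
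\begin{equation}\label{lp}
c_{i,\beta}(z)y_{\gamma+\beta}\le\sum_{\kappa\ne\beta}c_{i,\kappa}(z)y_{\gamma+\kappa},\qquad i\in N,\ \beta\in M_d,\ \gamma\in M_{D-d},
\end{equation}
has a nonzero solution $y=(y_\alpha)_{\alpha\in M_D}\ge0$. Moreover,
\[
\sigma(\A)\subseteq\sigma(\E(\A))\subseteq\Upsilon_{D+1}(\A)\subseteq\Upsilon_D(\A).
\]
Furthermore, $\Upsilon_D(\A)\subseteq\Upsilon(\A)$ whenever $D\ge n(m-2)+1$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{alt} with $J=M_D$, $k=1$ and
\[
G_\alpha=\Big\{c_{i,\beta}(z)y_\alpha-\sum_{\kappa\ne\beta}c_{i,\kappa}(z)y_{\alpha-\beta+\kappa}:\ i\in N,\ \beta\in M_d,\ \beta\le\alpha\Big\}.
\]
Statement (a) is the solvability of \eqref{lp}. Statement (b) says that $z\notin\Omega^u(\A)$ for some $u$. This proves the first assertion.

If $z\in\sigma(\E(\A))$, take $x$ from Lemma~\ref{primal}(i). Multiplying \eqref{bal} by $x^\gamma$ shows that $y_\alpha=x^\alpha$ solves \eqref{lp} in every degree, and this solution is nonzero. If $y$ is a nonzero nonnegative solution in degree $D+1$, then $y'_\alpha=\sum_jy_{\alpha+e_j}$ is one in degree $D$. Indeed, its inequality for $\gamma$ is the sum over $j$ of the inequalities of $y$ for $\gamma+e_j$.

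Finally, let $D\ge n(d-1)+1$, and let $z\in\Xi_\pi(\A)$ with $v$ as in \eqref{dom}. Put $u_\alpha=v^\alpha$. Every $\alpha\in M_D$ has a component $\alpha_j\ge d$. Take $i=\pi^{-1}(j)$ and $\beta=de_j$. Multiplying the $i$th inequality of \eqref{dom} by $v^{\alpha-\beta}$ gives $z\in\Delta^u_{\alpha,i,\beta}(\A)$. Hence $z\notin\Omega^u(\A)$, and so $z\notin\Upsilon_D(\A)$.
\end{proof}

We now show that these sets exclude everything that can be excluded. One explicit choice of weights works for all tensors and all points. The comparison of factorials with powers in the proof is the one used in effective versions of P\'olya's theorem on positive forms \cite{PR}.

\begin{thm}\label{main3}
Let $\A\in\C^{[m,n]}$. For $D\ge m-1$, let $\Omega_D(\A)$ be the set $\Omega^u(\A)$ with weights $u_\alpha=\alpha!$, $\alpha\in M_D$.
\begin{enumerate}
\item[(i)] Every $z\in\Omega_D(\A)$ is an eigenvalue of a tensor obtained from a member of $\E(\A)$ by changing at most one entry in each row, by at most
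\[
\varepsilon=\frac{2n(m-1)^2}{D}\,\max_{i,\beta}c_{i,\beta}(z).
\]
\item[(ii)] Every $z\notin\sigma(\E(\A))$ lies outside $\Omega_D(\A)$ for all large $D$. Thus
\[
\bigcap_D\Omega_D(\A)=\bigcap_D\Upsilon_D(\A)=\sigma(\E(\A)),
\]
and $\Upsilon_D(\A)\to\sigma(\E(\A))$ in the Hausdorff metric.
\item[(iii)] This limit is contained in $X(\A)$ for every localization $X$ of modulus type.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Choose $\alpha\in M_D$ such that $z$ lies in none of the sets $\Delta^u_{\alpha,i,\beta}(\A)$. Put
\[
L=d+\max_j\alpha_j\ge D/n,\qquad x_j=(\alpha_j+d)/L,
\]
so that $x>0$ and $\max_jx_j=1$. For $\beta\in M_d$ let
\[
h_\beta=\prod_{j\in N}\ \prod_{0\le l<\beta_j}\frac{\max\{\alpha_j-l,0\}}{L}.
\]
We claim that, for all $i$ and $\beta$,
\begin{equation}\label{fall}
c_{i,\beta}(z)h_\beta\le\sum_{\kappa\ne\beta}c_{i,\kappa}(z)x^\kappa.
\end{equation}
If $\beta\not\le\alpha$, then $h_\beta=0$ and the claim is clear. Otherwise put $\gamma=\alpha-\beta$. The choice of $\alpha$ gives
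\[
c_{i,\beta}(z)\,\alpha!\le\sum_{\kappa\ne\beta}c_{i,\kappa}(z)\,(\gamma+\kappa)!.
\]
Here $\alpha!/\gamma!=L^dh_\beta$ and
\[
\frac{(\gamma+\kappa)!}{\gamma!}=\prod_j\prod_{l=1}^{\kappa_j}(\gamma_j+l)\le\prod_j(\alpha_j+d)^{\kappa_j}=L^dx^\kappa.
\]
Dividing by $L^d\gamma!$ proves \eqref{fall}.

Both $h_\beta$ and $x^\beta$ are products of $d$ numbers in $[0,1]$, and corresponding factors differ by at most $2d/L$. So $x^\beta-h_\beta\le2d^2/L\le2nd^2/D$, and \eqref{fall} gives
\begin{equation}\label{approx}
c_{i,\beta}(z)x^\beta\le\sum_{\kappa\ne\beta}c_{i,\kappa}(z)x^\kappa+\varepsilon\qquad\text{for all }i,\beta.
\end{equation}
Choose arguments by Lemma~\ref{polygon}, as in the proof of Lemma~\ref{primal}(i). We obtain $\B\in\E(\A)$ whose residuals $\rho_i=zx_i^d-(\B x^{m-1})_i$ satisfy $|\rho_i|\le\varepsilon$. Take $t$ with $x_t=1$, and add $\rho_i$ to $b_{it\cdots t}$ for each $i$. The new tensor has eigenvalue $z$ with eigenvector $x$.

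(ii) Suppose that $z\in\Omega_D(\A)$ for infinitely many $D$. The corresponding vectors $x$ lie in the compact set $\{x\ge0:\max_jx_j=1\}$, and $\varepsilon\to0$. By \eqref{approx}, a limit point satisfies \eqref{bal} for all $i$ and $\beta$. So $z\in\sigma(\E(\A))$ by Lemma~\ref{primal}(i). The equalities now follow from $\sigma(\E(\A))\subseteq\Upsilon_D(\A)\subseteq\Omega_D(\A)$. The sets $\Upsilon_D(\A)$ are closed, nonempty and decreasing, and for large $D$ they lie in the bounded set $\Gamma^R(\A)$. Such a sequence converges to its intersection in the Hausdorff metric.

(iii) Let $\B\in\E(\A)$, and write $b_{i,\beta}=\omega_{i,\beta}a_{i,\beta}$ with $|\omega_{i,\beta}|=1$ and $\omega_{i,de_i}=1$. Multiply each entry $a_{ii_2\cdots i_m}$ with $(i_2,\ldots,i_m)\in I(\beta)$ by $\omega_{i,\beta}$. The resulting tensor $\B'$ has the coefficients of $\B$, and it has the diagonal and the moduli of entries of $\A$. Hence $\sigma(\B)=\sigma(\B')\subseteq X(\B')=X(\A)$.
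\end{proof}

\begin{example}
Let $\A\in\C^{[3,2]}$ be the symmetric tensor with arbitrary diagonal, with $a_{112}=a_{121}=a_{211}=1$, and with all other entries zero. Put $p=|z-a_{111}|$ and $q=|z-a_{222}|$. The inequalities $pv_1^2>2v_1v_2$ and $qv_2^2>v_1^2$ have a positive solution exactly when $p^2q>4$. Hence
\[
\Upsilon(\A)=\Gamma^R(\A)=\{z:p^2q\le4\}.
\]
By Theorem~\ref{sym}, every localization of modulus type contains this whole region.

For $D=3$, write $y_k=y_{(3-k,k)}$. Then \eqref{lp} reads
\[
py_0=2y_1,\qquad py_1=2y_2,\qquad qy_2=y_0,\qquad qy_3=y_1.
\]
A nonzero solution has either $y_0>0$, which forces $p^2q=4$, or $y_0=y_1=y_2=0$, which forces $q=0$. In these two cases \eqref{bal} holds with $x=(2,p)$ and $x=(0,1)$ respectively. Therefore
\[
\Upsilon_3(\A)=\sigma(\E(\A))=\{z:|z-a_{111}|^2|z-a_{222}|=4\}\cup\{a_{222}\}.
\]
The region has been reduced to a curve and a point. This is consistent with Theorem~\ref{sym}, since $\Upsilon_3$ uses $|a_{112}+a_{121}|$, which the moduli of the entries do not determine.
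\end{example}

The system \eqref{lp} has $\binom{n+D-1}{n-1}$ unknowns, so large degrees are expensive. In the tropical theorems \cite{GP,ABG}, a degree that depends only on the size of the system is enough. The next result shows that this fails here, and that the limit set is hard to determine by any method.

\begin{thm}\label{hard}
\begin{enumerate}
\item[(i)] For every $D\ge2$ there is a real tensor $\A\in\C^{[3,2]}$ with $0\in\Upsilon_D(\A)\setminus\sigma(\E(\A))$.
\item[(ii)] For every fixed $m\ge3$, it is NP-hard to decide whether $0\in\sigma(\E(\A))$ for a given tensor $\A$ of order $m$ with integer entries.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\eta=\frac32(4^D-1)/(4^D+1)$, and let $\A$ have the rows $x_1^2+\frac52x_1x_2+x_2^2$ and $x_1^2+\eta x_1x_2+x_2^2$. Put $y_k=y_{(D-k,k)}=2^k+2^{-k}$. For $1\le k\le D-1$,
\[
y_{k-1}+y_{k+1}=\tfrac52y_k,\qquad0\le y_{k+1}-y_{k-1}=\tfrac32(2^k-2^{-k})\le\eta y_k\le\tfrac52y_k.
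\]
So the triples $(y_{k-1},\frac52y_k,y_{k+1})$ and $(y_{k-1},\eta y_k,y_{k+1})$ satisfy the triangle inequalities. These are the inequalities \eqref{lp} at $z=0$, and hence $0\in\Upsilon_D(\A)$.

On the other hand, \eqref{bal} at $z=0$ requires $\frac52x_1x_2\le x_1^2+x_2^2$ and $|x_1^2-x_2^2|\le\eta x_1x_2$. The first inequality gives $|x_1^2-x_2^2|\ge\frac32x_1x_2$. Since $\eta<\frac32$, we get $x_1x_2=0$, and then $x=0$. So $0\notin\sigma(\E(\A))$.

(ii) Given a graph on $\{1,\ldots,p\}$ with edge set $H$ and an integer $T\ge1$, it is NP-complete to decide whether some cut has at least $T$ edges \cite{GJS}. Take the $n=2p+1$ variables $s,\xi_1,\ldots,\xi_p,\zeta_1,\ldots,\zeta_p$. Let $\A$ be an integer tensor whose $n$ rows are, in any order,
\[
\xi_j^{d-1}\zeta_j,\qquad\xi_j^d+\zeta_j^d+s^d\qquad(j=1,\ldots,p),
\]
\[
Ts^d+\sum_{\{j,k\}\in H}(\xi_j^{d-1}\zeta_k+\xi_k^{d-1}\zeta_j).
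\]
For fixed $m$ it can be written down in polynomial time. Consider \eqref{bal} at $z=0$. Since $d\ge2$, the rows of the first kind give $\xi_j\zeta_j=0$. The rows of the second kind then hold exactly when $(\xi_j,\zeta_j)$ is $(s,0)$ or $(0,s)$. So a nonzero solution can be scaled to $s=1$, and it describes a cut. The last row then has one term equal to $T$, one term equal to $1$ for each edge of the cut, and no other nonzero term. It satisfies \eqref{bal} exactly when the cut has at least $T$ edges. Lemma~\ref{primal}(i) completes the reduction.
\end{proof}

Theorem~\ref{main3} also gives a criterion for determinants. The Macaulay matrix of $\A$ in degree $D$ has rows indexed by $(i,\gamma)\in N\times M_{D-d}$ and columns indexed by $\alpha\in M_D$. Its entry is $a_{i,\alpha-\gamma}$ if $\gamma\le\alpha$, and zero otherwise.

\begin{corollary}\label{cor2}
For $\A\in\C^{[m,n]}$, the following are equivalent.
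\begin{enumerate}
\item[(a)] $\det(\B)\ne0$ for all $\B\in\E(\A)$.
\item[(b)] For some $D$ and some positive scaling of the columns of the Macaulay matrix, suitably ordered rows of it form a square strictly diagonally dominant matrix.
\item[(c)] For all large $D$, the conclusion of (b) holds when column $\alpha$ is multiplied by $\alpha!$.
\end{enumerate}
\end{corollary}

\begin{proof}
Multiply column $\alpha$ by $u_\alpha$. Then $0\notin\Omega^u(\A)$ says that each column has an entry whose modulus exceeds the sum of the other moduli in its row. These entries lie in distinct rows, so this is the dominance in (b). Thus (a) implies (c) by Theorem~\ref{main3}(ii), (c) implies (b), and (b) implies (a) by Theorem~\ref{main2}.
\end{proof}

For $m=2$ the degree $D=1$ already suffices, by Theorems~\ref{main1} and~\ref{main2}, and we recover \cite{CH} again. For $m=3$ and $n=2$, Theorem~\ref{hard}(i) shows that no fixed degree suffices.

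\section{Conclusions}

For every $\A\in\C^{[m,n]}$ and every $D\ge n(m-2)+1$ we have proved that
\[
\sigma(\A)\subseteq\sigma(\E(\A))\subseteq\Upsilon_D(\A)\subseteq\Upsilon(\A)\subseteq\Omega(\A)\cap\Theta(\A)\cap\Gamma^R(\A).
\]
The set $\Upsilon(\A)$ equals $\sigma(\F(\A))$ and lies in every localization of sum type. The sets $\Upsilon_D(\A)$ decrease to $\sigma(\E(\A))$, which lies in every localization of modulus type. A localization that removes any point of $\sigma(\E(\A))$ must therefore use the arguments of the off-diagonal coefficients. It remains to determine whether the order $1/D$ of the error in Theorem~\ref{main3}(i) can be improved for the sets $\Upsilon_D(\A)$.

\end{document}
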